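# A Short Proof of the Warm Start Bound for Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The hyperparameters of a Gaussian process are usually fitted by gradient ascent on the marginal likelihood. On large datasets, the trace in the gradient is estimated with random probe vectors (Hutchinson, 1990), and each probe costs one linear solve per step. Lin et al. (2024a) reduce this cost by drawing the probes once and starting every solve from its previous solution. Their main theorem says that freezing the probes does little harm: with enough probes, the resulting hyperparameters are nearly optimal with high probability. Because these hyperparameters depend on the probes, the estimation error has to be controlled on the whole domain at once.

Earlier finite-sample analyses obtain this control by discretisation. Lin et al. (2024a) bound the operator norm of a random matrix using a net of the unit sphere, a fourth-moment expansion and union bounds. Lin et al. (2024b, Appendix A.3) keep the net and use tail estimates for sub-Gaussian probes. In the related problem where the objective itself is estimated, Saibaba and Ipsen (2025) use nets of the parameter space and chaining, and Buser et al. (2026) extend the net argument to include Lanczos error. Fixed probes were studied earlier, from a statistical viewpoint, by Anitescu et al. (2012) and Stein et al. (2013).

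In this note, we prove the theorem of Lin et al. (2024a) without discretisation (Theorem 1). We keep their error matrix and their comparison of two objectives along a segment, but measure the matrix in the Frobenius norm. The probabilistic work then reduces to the variance of a scalar average, and the whole proof uses only the Cauchy–Schwarz inequality, Markov's inequality and the mean value theorem. It also yields an explicit number of probes, in which the exponential factor of the original bound no longer appears (Theorem 3).

## 2. Marginal Likelihood Optimisation with Fixed Probe Vectors

Let $\boldsymbol y\in\mathbb R^n$ be the targets, let $\boldsymbol\theta\in\mathbb R^d$ collect the kernel hyperparameters and the noise scale $\sigma$, and let $\mathbf H_{\boldsymbol\theta}$ be the kernel matrix plus $\sigma^2\mathbf I$. Write $\partial_k=\partial/\partial\theta_k$ and $\mathbf A_k(\boldsymbol\theta)=\mathbf H_{\boldsymbol\theta}^{-1}\partial_k\mathbf H_{\boldsymbol\theta}$. The log marginal likelihood and its gradient $\boldsymbol g=\nabla\mathcal L$ are

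$$
\mathcal L(\boldsymbol\theta)=-\tfrac12\boldsymbol y^{\mathsf T}\mathbf H_{\boldsymbol\theta}^{-1}\boldsymbol y-\tfrac12\log\det\mathbf H_{\boldsymbol\theta}-\tfrac n2\log2\pi, \tag{1}
$$

$$
g_k(\boldsymbol\theta)=\tfrac12\boldsymbol y^{\mathsf T}\mathbf A_k(\boldsymbol\theta)\mathbf H_{\boldsymbol\theta}^{-1}\boldsymbol y-\tfrac12\operatorname{tr}\mathbf A_k(\boldsymbol\theta). \tag{2}
$$

Estimating the trace with the same probes $\boldsymbol z_1,\dots,\boldsymbol z_s\in\mathbb R^n$ at every $\boldsymbol\theta$ gives

$$
\tilde g_k(\boldsymbol\theta)=\tfrac12\boldsymbol y^{\mathsf T}\mathbf A_k(\boldsymbol\theta)\mathbf H_{\boldsymbol\theta}^{-1}\boldsymbol y-\frac1{2s}\sum_{j=1}^s\boldsymbol z_j^{\mathsf T}\mathbf A_k(\boldsymbol\theta)\boldsymbol z_j. \tag{3}
$$

### 2.1. Assumptions

We work throughout in the setting of Lin et al. (2024a, Theorem 1 and Appendix A).

**Optimisation Domain.** The set $\Theta\subset\mathbb R^d$ is convex and compact, with diameter $\Delta$. The matrix $\mathbf H_{\boldsymbol\theta}$ is positive-definite and differentiable at each point of $\Theta$, and

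$$
\lambda=\sup_{\boldsymbol\theta\in\Theta}\|\mathbf H_{\boldsymbol\theta}^{-1}\|_{\rm op}\cdot\max_k\sup_{\boldsymbol\theta\in\Theta}\|\partial_k\mathbf H_{\boldsymbol\theta}\|_{\rm op}
$$

is finite. Finiteness is automatic when the derivatives are continuous.

**Probe Vectors.** The probes are pairwise independent. The coordinates of each probe are pairwise independent, with mean $0$, variance $1$ and fourth moment at most $\kappa<\infty$. Gaussian probes have $\kappa=3$ and Rademacher probes have $\kappa=1$.

**Implied Objective.** The field $\tilde{\boldsymbol g}$ is conservative, meaning that $\tilde{\boldsymbol g}=\nabla\tilde{\mathcal L}$ on $\Theta$ for some function $\tilde{\mathcal L}$, called the implied objective.

## 3. The Warm Start Bound

As Lin et al. (2024a) observe, the gradient error depends on the probes only through one matrix. Subtracting (3) from (2) and using $\boldsymbol z^{\mathsf T}\mathbf A\boldsymbol z=\operatorname{tr}(\mathbf A\boldsymbol z\boldsymbol z^{\mathsf T})$ gives

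$$
g_k(\boldsymbol\theta)-\tilde g_k(\boldsymbol\theta)=\tfrac12\operatorname{tr}\big(\mathbf A_k(\boldsymbol\theta)\mathbf M\big),
\qquad
\mathbf M=\frac1s\sum_{j=1}^s\big(\boldsymbol z_j\boldsymbol z_j^{\mathsf T}-\mathbf I\big). \tag{4}
$$

The trace in (4) is a linear combination of the $n^2$ entries of $\mathbf M$. Its coefficients are bounded on $\Theta$, and the entries are centred scalar averages which do not depend on $\boldsymbol\theta$. It is therefore enough to make these entries small, and nothing needs to be known about the spectrum of $\mathbf M$.

**Theorem 1** (Lin et al., 2024a). *Under the assumptions of Section 2.1, let $\gamma>0$ and $\delta\in(0,1)$, and let $\boldsymbol\theta^*$ maximise $\mathcal L$ on $\Theta$. For every sufficiently large $s$, with probability at least $1-\delta$, all maximisers $\tilde{\boldsymbol\theta}^*$ of $\tilde{\mathcal L}$ on $\Theta$ satisfy*

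$$
\mathcal L(\tilde{\boldsymbol\theta}^*)\ge\mathcal L(\boldsymbol\theta^*)-\gamma.
$$

The complete proof is in Appendix A, and shows that it suffices to take

$$
s\ \ge\ \frac{d\,(\kappa+n-2)}{4\,\delta\gamma^2}\,(n\lambda\Delta)^2. \tag{5}
$$

## 4. Comparison with Earlier Proofs

Table 1 shows what replaces each step of the original argument. The later proof of Lin et al. (2024b) still passes through the operator norm and a net of the sphere, and it also relies on the theory of sub-Gaussian and sub-exponential variables. None of these is needed here. Exponential tail estimates do give a better dependence on $\delta$ under their stronger assumption on the probes, and we do not recover that refinement.

**Table 1:** Steps in the proof of Theorem 1.

| Task | Lin et al. (2024a) | This note |
|---|---|---|
| Separate $\boldsymbol\theta$ from the probes | Spectral expansion of $\mathbf A_k$ | Cauchy–Schwarz |
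| Reduce to finitely many variables | Net of the sphere, covering bound, union bound | Not needed |
| Compute a second moment | Five-index sum with a case analysis | Variance of an average |
| Combine the $d$ coordinates | A second union bound | Not needed |
| Pass from gradients to maxima | Integration along a segment | Mean value theorem on that segment |

The last theorem in Appendix A of Lin et al. (2024a) also states an explicit condition. In our notation, with net radius $\epsilon\in(0,1)$, it reads

$$
s>\frac{(1+2/\epsilon)^n}{(1-\epsilon)^2}\cdot\frac{d\,(\kappa+n-2)}{\delta\gamma^2}\,n\lambda\Delta. \tag{6}
$$

Condition (6) implies (5) whenever $n\lambda\Delta\le4(1+2/\epsilon)^n/(1-\epsilon)^2$, and in particular whenever $n\lambda\Delta\le4\cdot3^n$. Our proof therefore establishes the explicit statement throughout this range. Some restriction is unavoidable, because (6) as printed lacks a square on $\lambda\Delta$. Appendix B gives an example in which (6) is insufficient and the quadratic dependence in (5) is necessary. This does not affect the validity of Theorem 1, and the example plays no part in its proof.

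## 5. Conclusion

We proved the warm start bound by summing the variances of the entries of one matrix. The argument needs no assumptions beyond the original ones, and it gives a polynomial sample size with the correct dependence on $\lambda\Delta$. The bound remains a worst-case statement: it inherits the conservativeness assumption, and it does not explain why a handful of probes is enough in practice.

## Appendix A. Mathematical Derivations

We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf M\|_F^2=\sum_{a,b}M_{ab}^2$. The first result applies Markov's inequality to a sum of squared errors. This is a standard device, used for example by Dharangutte and Musco (2022) for diagonal estimation.

**Theorem 2.** *Let $\beta>0$ and $\delta\in(0,1)$. If $s\ge d\,n^2\lambda^2(\kappa+n-2)/(4\delta\beta^2)$, then with probability at least $1-\delta$,*

$$
\|\boldsymbol g(\boldsymbol\theta)-\tilde{\boldsymbol g}(\boldsymbol\theta)\|\le\beta\qquad\text{for all }\boldsymbol\theta\in\Theta.
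$$

**Proof.** Each of the $n$ columns of $\mathbf A_k(\boldsymbol\theta)$ has length at most $\lambda$. By (4) and the Cauchy–Schwarz inequality, for all $\boldsymbol\theta\in\Theta$,

$$
\|\boldsymbol g(\boldsymbol\theta)-\tilde{\boldsymbol g}(\boldsymbol\theta)\|^2\le\frac14\sum_{k=1}^d\|\mathbf A_k(\boldsymbol\theta)\|_F^2\,\|\mathbf M\|_F^2\le\frac{d\,n\lambda^2}{4}\,\|\mathbf M\|_F^2. \tag{7}
$$

Each entry $M_{ab}$ is an average of $s$ pairwise independent centred variables. Their variance is $\mathbb E[z_{ja}^4]-1\le\kappa-1$ if $a=b$, and $\mathbb E[z_{ja}^2z_{jb}^2]=1$ if $a\ne b$. Hence

$$
\mathbb E\|\mathbf M\|_F^2\le\frac{n(\kappa-1)+n(n-1)}{s}=\frac{n(\kappa+n-2)}{s}. \tag{8}
$$

The right-hand side of (7) does not depend on $\boldsymbol\theta$, and by (8) its mean is at most $\delta\beta^2$. By Markov's inequality, it exceeds $\beta^2$ with probability at most $\delta$. ∎

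We now deduce Theorem 1 with an explicit sample size.

**Theorem 3.** *The conclusion of Theorem 1 holds for every $s$ satisfying (5).*

**Proof.** We may assume $\Delta>0$. By Theorem 2, with probability at least $1-\delta$ we have $\|\boldsymbol g-\tilde{\boldsymbol g}\|\le\gamma/\Delta$ on all of $\Theta$. On this event, let $\tilde{\boldsymbol\theta}^*$ be any maximiser of $\tilde{\mathcal L}$. The segment from $\tilde{\boldsymbol\theta}^*$ to $\boldsymbol\theta^*$ lies in $\Theta$ by convexity. Using first $\tilde{\mathcal L}(\tilde{\boldsymbol\theta}^*)\ge\tilde{\mathcal L}(\boldsymbol\theta^*)$ and then the mean value theorem, we find a point $\boldsymbol\xi$ on this segment with

$$
\begin{aligned}
\mathcal L(\boldsymbol\theta^*)-\mathcal L(\tilde{\boldsymbol\theta}^*)
&\le(\mathcal L-\tilde{\mathcal L})(\boldsymbol\theta^*)-(\mathcal L-\tilde{\mathcal L})(\tilde{\boldsymbol\theta}^*)\\
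&=\big(\boldsymbol g(\boldsymbol\xi)-\tilde{\boldsymbol g}(\boldsymbol\xi)\big)^{\mathsf T}(\boldsymbol\theta^*-\tilde{\boldsymbol\theta}^*).
\end{aligned} \tag{9}
$$

The last expression is at most $(\gamma/\Delta)\,\Delta=\gamma$. ∎

**Remark.** Inequalities (7) and (9) are deterministic, and together they bound the loss by $\frac12\sqrt{dn}\,\lambda\Delta\|\mathbf M\|_F$. If the probes are independent and identically distributed with $\mathbb E[\boldsymbol z_j\boldsymbol z_j^{\mathsf T}]=\mathbf I$, then every entry of $\mathbf M$ tends to zero almost surely by the strong law of large numbers. For such probes, Theorem 1 therefore needs neither fourth moments nor any independence between coordinates.

## Appendix B. Necessity of the Quadratic Dependence

**Proposition 4.** *For each $T\ge30$ there is a model satisfying Section 2.1, with independent Rademacher probes, $n=d=2$, $\lambda\le15$ and $\Delta=T$, such that the following holds. If $T\to\infty$ and $s\to\infty$ with $s/T^2\to0$, then with probability at least $\frac12-o(1)$ every maximiser of $\tilde{\mathcal L}$ satisfies $\mathcal L(\tilde{\boldsymbol\theta}^*)<\mathcal L(\boldsymbol\theta^*)-\frac12$.*

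**Proof.** Let $\boldsymbol y=\boldsymbol0$, $\boldsymbol\theta=(t,\sigma)$, $\Theta=[0,T]\times\{\frac12\}$ and

$$
\mathbf B_t=\begin{pmatrix}8+4\cos t&2\sin t\\2\sin t&2-\cos t\end{pmatrix}.
$$

This matrix has determinant $12$ and trace in $[7,13]$, so its eigenvalues lie in $[\frac{12}{13},13]$. Thus $e^{t/T}\mathbf B_t-\frac14\mathbf I$ is positive-definite for $t$ in a neighbourhood of $[0,T]$, and we take it as the kernel matrix on two inputs. On $\Theta$ we have $\mathbf H_{\boldsymbol\theta}=e^{t/T}\mathbf B_t$, and

$$
\|\mathbf H_{\boldsymbol\theta}^{-1}\|_{\rm op}\le\tfrac{13}{12},\qquad
\|\partial_t\mathbf H_{\boldsymbol\theta}\|_{\rm op}\le e\big(\tfrac{13}{T}+\sqrt{17}\big)\le13,\qquad
\partial_\sigma\mathbf H_{\boldsymbol\theta}=\mathbf I.
$$

Hence $\lambda\le15$. Up to an additive constant, $\mathcal L(t)=-t/T$ on $\Theta$, which is maximised at $t=0$.

The matrix $\mathbf M$ has zero diagonal. Both of its off-diagonal entries equal $-\mu$, where $\mu=-\frac1s\sum_jz_{j1}z_{j2}$ is an average of $s$ independent uniform signs. The off-diagonal entries of $\mathbf A_1=\mathbf I/T+\mathbf B_t^{-1}\partial_t\mathbf B_t$ are $(4\cos t-2)/12$ and $(16\cos t+8)/12$. By (4),

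$$
\tilde g_1=-\frac1T+\mu\Big(\frac14+\frac56\cos t\Big),
\qquad\text{so}\qquad
\tilde{\mathcal L}(t)=\Big(\frac\mu4-\frac1T\Big)t+\frac{5\mu}6\sin t
$$

is an implied objective on $\Theta$. Indeed, adding $(\sigma-\frac12)\,\tilde g_2(t,\frac12)$ extends it to a function whose full gradient equals $\tilde{\boldsymbol g}$ on $\Theta$.

If $\mu\ge8/T$ and $t<T-14$, then

$$
\tilde{\mathcal L}(T)-\tilde{\mathcal L}(t)\ge\mu\Big(\frac{T-t}8-\frac53\Big)>0.
$$

On the event $\mu\ge8/T$, every maximiser therefore has $t\ge T-14$, and its loss is $t/T\ge1-\frac{14}{30}>\frac12$. This event is $\{\sqrt s\,\mu\ge8\sqrt s/T\}$. Since $\sqrt s/T\to0$, its probability tends to $\frac12$ by the central limit theorem. ∎

In these models, with $\gamma=\frac12$, $\delta=\frac14$ and any fixed $\epsilon$, the right-hand side of (6) is $O(T)$. For large $T$, the choice $s=\lceil T^{3/2}\rceil$ thus satisfies (6), while the failure probability exceeds $\delta$. More generally, with the other parameters fixed, no threshold of order $o\big((\lambda\Delta)^2\big)$ can replace (5).
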